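\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\vt}{\vartheta}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\toL}{\overset{\mathcal{L}}{\longrightarrow}}
\newcommand{\toP}{\overset{\mathcal{P}}{\longrightarrow}}

\title{A Wald-type Test for the Equality of Two Log-Normal Means\\ under Any Proportion of Shared Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Basu, Mandal, Mart\'{\i}n and Pardo proposed a robust Wald-type statistic for comparing two log-normal means and proved that it is asymptotically chi-squared when there are no outliers. We construct a statistic that keeps this limit when both samples contain the same unknown proportion $\varepsilon<1$ of outliers from the same arbitrary, unknown distribution. For unequal variances it detects alternatives at distance $n^{-1/2}$, and its local power is optimal if the outliers have a positive density. A safeguarded version has level at most $\alpha$ in finite samples, for all parameter values, whenever the two contaminations differ by at most a given amount $d$. It separates the hypotheses at the rate $(n^{-1/2}+d)/(1-\varepsilon)$, which we show to be minimax. The familiar bias term of order $\varepsilon$ is thus replaced by the difference between the two contaminations.
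\end{abstract}

\section{Introduction}

Concentrations, costs and survival times are commonly modeled as log-normal, and two groups are then compared through their means. Such data often contain gross errors. When both groups are handled by the same laboratory or recording system, it is natural to suppose that failed assays and misfiled records affect them alike, although nothing else is known about these errors. A log-normal mean depends on both parameters, so even identical contamination biases two separately fitted means by different amounts.

Tests for uncontaminated samples were given by Zhou et al.\ (1997) and Krishnamoorthy and Mathew (2003), among others. Basu et al.\ (2018) built a Wald-type statistic $W^{\beta}$ from minimum density power divergence estimators with tuning parameter $\beta$. They derived its $\chi^2_1$ null limit and its contiguous power at the pure model, and showed that its second order influence functions are bounded for $\beta>0$. Ghosh et al.\ (2018) treated general two-sample hypotheses. They noted that the influence of an outlier placed at the same point in both samples cancels when the two populations are identical. Permutation tests (Lambert, 1985) also remain valid in that case. Equality of means, however, does not make the populations identical.

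The optimality theory of robust tests with nuisance parameters lets the contamination shrink like $n^{-1/2}$ (Wang, 1981; see also Rieder, 1978). For a fixed proportion $\varepsilon$ of unrestricted outliers the attainable accuracy is of order $n^{-1/2}+\varepsilon$ (Chen et al., 2018). If $\varepsilon$ is unknown, confidence intervals for a normal mean shrink only logarithmically (Luo and Gao, 2024). Wang et al.\ (2026) study the narrower model in which the outliers are shifted normal variables. The closest work to ours in method is Milhaud et al.\ (2024), who compare two mixtures in order to test whether their unknown components agree. There the other components are completely known, while here they are the object of the test.

In this paper we extend the null and local limit theorems of Basu et al.\ (2018) to non-vanishing contamination, by means of a new statistic. Let $F_\theta$, with $\theta=(\eta,v)$, be the normal law with mean $\eta-v/2$ and variance $v$, so that the corresponding log-normal mean is $e^\eta$. We observe two independent random samples of sizes $n_1$ and $n_2$ whose logarithms have the laws
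\begin{equation}\label{model}
P_i=(1-\varepsilon_i)F_{\theta_i}+\varepsilon_iQ_i,\qquad 0\le\varepsilon_i<1,\quad i=1,2 .
\end{equation}
All of $\theta_i$, $\varepsilon_i$ and $Q_i$ are unknown. With $\delta=\eta_1-\eta_2$, the problem is to test
\begin{equation}\label{hyp}
H_0:\delta=0\quad\text{against}\quad H_1:\delta\ne0 .
\end{equation}
We call $\sup_A|\varepsilon_1Q_1(A)-\varepsilon_2Q_2(A)|$, the supremum being over Borel sets, the \emph{discrepancy} of the model. It never exceeds $\max(\varepsilon_1,\varepsilon_2)$. When it is zero we say that the outliers are \emph{shared}. Our limit theorems allow any discrepancy that is $o(n^{-1/2})$, and our finite-sample theorem allows any known bound on it. No bound on $\varepsilon_i$ is used, and the outliers may form a majority.

Section \ref{sec2} constructs an asymptotically normal estimator of $\delta$. Section \ref{sec3} gives the null distribution, the power and the optimality of the resulting Wald-type statistic. Section \ref{sec4} establishes the finite-sample level and the minimax rate, and Section \ref{sec5} discusses the scope of the results.

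\section{An estimator that cancels shared outliers: asymptotic properties}\label{sec2}

Put $n=\min(n_1,n_2)\ge4$ and $N=n_1n_2/(n_1+n_2)$. In limit statements we assume, as Basu et al.\ (2018) do, that $w_n=n_1/(n_1+n_2)\to w\in(0,1)$. We identify a law with its distribution function. We write $\|\cdot\|$ for the supremum norm, $\osc(g)=\sup g-\inf g$, and $f_\theta$ for the density of $F_\theta$. The following fact, obtained by comparing rates of decay at $+\infty$, is used several times.
\begin{itemize}
\item[(L)] If $f_1,\dots,f_r$ are distinct normal densities and $A_1,\dots,A_r$ are polynomials with $\sum_jA_jf_j=0$ on a half-line $(a,\infty)$, then every $A_j$ is zero.
\end{itemize}

Let $\Lambda$ be the set of vectors $\vt=(p,\eta_1,v_1,\eta_2,v_2)^T$ with $0<p\le1$ and $v_1,v_2>0$. Let $\bc=(0,1,0,-1,0)^T$, so that $\delta=\bc^T\vt$, and let $\Lambda_0=\{\vt\in\Lambda:\bc^T\vt=0\}$. Define
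\[
\Delta_\vt=p(F_{\theta_1}-F_{\theta_2}),\qquad k_\vt=p(f_{\theta_1}-f_{\theta_2}),\qquad \dot k_\vt=\partial k_\vt/\partial\vt .
\]
The map $\vt\mapsto k_\vt$ is smooth with values in $L^1(\R)$, and $k_\vt$ and its derivatives integrate to zero. Shared outliers disappear from $P_1-P_2$, in the following quantitative sense.

\begin{lemma}\label{cancel}
Suppose that (\ref{model}) has discrepancy at most $d$, and let $\vt=(1-\varepsilon_2,\theta_1,\theta_2)$. For every bounded measurable $g$,
\[
\Big|\int g\,d(P_1-P_2)-\int gk_\vt\Big|\le d\osc(g).
\]
In particular $\|P_1-P_2-\Delta_\vt\|\le d$.
\end{lemma}

\begin{proof}
Let $\nu^+-\nu^-$ be the Jordan decomposition of $\varepsilon_1Q_1-\varepsilon_2Q_2$, with total masses $a^\pm\le d$. Then $P_1-P_2-\Delta_\vt=\nu^+-\nu^-+(a^--a^+)F_{\theta_1}$. This is the difference of two positive measures, each of mass $\max(a^+,a^-)$.
\end{proof}

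\begin{lemma}\label{local}
Let $\vt\in\Lambda$ have $\theta_1\ne\theta_2$. The five components of $\dot k_\vt$ are linearly independent. There are $r_0,C>0$ such that $|\vt'-\vt|\le C\|\Delta_{\vt'}-\Delta_\vt\|$ for all $\vt'\in\Lambda$ with $\|\Delta_{\vt'}-\Delta_\vt\|\le r_0$.
\end{lemma}

\begin{proof}
The functions $1$, $\partial_\eta\log f_\theta$ and $\partial_v\log f_\theta$ are polynomials of degrees $0$, $1$ and $2$. The independence therefore follows from (L).

Suppose that $\|\Delta_{\vt'}-\Delta_\vt\|\to0$ along a sequence. Along a subsequence, $p'\to p^*\ge\|\Delta_\vt\|>0$, and each $F_{\theta_i'}$ converges vaguely to a limit $G_i$ that is a normal law, a point mass or zero. Then $p^*(G_1-G_2)=p(F_{\theta_1}-F_{\theta_2})$ as measures. Distinct normal laws and point masses are linearly independent, so $G_i=F_{\theta_i}$ and $p^*=p$. Hence $\vt'\to\vt$. The inequality holds near $\vt$ because $\vt'\mapsto\Delta_{\vt'}$ has an injective derivative at $\vt$.
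\end{proof}

Fix a model $(\varepsilon,\theta_1,\theta_2,Q)$ with shared outliers and $\theta_1\ne\theta_2$. Put $\vt=(1-\varepsilon,\theta_1,\theta_2)$ and $M=(1-w)P_1+wP_2$. Let $m$ be the density of the absolutely continuous part of $M$, and let $\ell$ be the density of the vector measure $\dot k_\vt(z)\,dz$ with respect to $M$. Since $m$ dominates a positive multiple of $f_{\theta_1}+f_{\theta_2}$, the matrix
\[
\bI=\int\ell\ell^T\,dM=\int\frac{\dot k_\vt\dot k_\vt^T}{m}\,dz
\]
is finite. It is positive definite by Lemma \ref{local}. The asymptotic variance of our estimator will be
\begin{equation}\label{V}
V=\bc^T\bI^{-1}\bc=\min\Big\{\int g^2\,dM:\ g\in L^2(M),\ \int g\dot k_\vt=\bc\Big\}.
\end{equation}
The second equality follows from the Cauchy--Schwarz inequality, and the minimizer is $\bc^T\bI^{-1}\ell$.

We estimate this minimizer from a small part of the data, a device of Bickel (1982). The first $\lfloor n_i^{3/4}\rfloor$ log-observations of sample $i$ form its \emph{pilot}, with empirical law $\widetilde P_i$. The remaining $m_i\ge2$ form its \emph{main part}. Let $\widetilde D=\widetilde P_1-\widetilde P_2$ and $\widetilde M=(1-w_n)\widetilde P_1+w_n\widetilde P_2$, and let $\widetilde\mu$ be the smallest median of $\widetilde P_1$. Choose $\widetilde\vt\in\Lambda$, measurably, so that $\|\widetilde D-\Delta_{\widetilde\vt}\|$ is within $1/n$ of its infimum.

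For an integer $J\ge2$, let $A_1,\dots,A_J$ be the intervals into which the points $\widetilde\mu+(j-J/2)/\sqrt J$, $1\le j<J$, cut the line. Set
\[
\bk_j=\int_{A_j}\dot k_{\widetilde\vt},\qquad q_j=\widetilde M(A_j)+J^{-2},\qquad \widetilde{\bI}=\sum_{j=1}^J\frac{\bk_j\bk_j^T}{q_j}.
\]

\begin{definition}\label{est}
If $\|\widetilde D\|>n^{-1/4}$ and $\widetilde{\bI}$ is nonsingular, put $\widetilde\delta=\bc^T\widetilde\vt$ and let $g$ equal $g_j=\bc^T\widetilde{\bI}^{-1}\bk_j/q_j$ on $A_j$. Otherwise put $\widetilde\delta=0$ and $g(z)=u+u^2/2$, where $u$ is $z-\widetilde\mu$ clipped to $[-J,J]$.

Let $\bar g_i$ and $s_i^2$ be the sample mean and the unbiased sample variance of $g$ over the main part of sample $i$. With $\omega=\osc(g)$ and $h^2=1/m_1+1/m_2$, define
\[
\widehat\delta=\widetilde\delta+\bar g_1-\bar g_2,\qquad
\widehat\tau^2=\frac{s_1^2}{m_1}+\frac{s_2^2}{m_2}+\omega^2h^{5/2}.
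\]
\end{definition}

The same function $g$ is applied to both samples, so Lemma \ref{cancel} applies to it. In the first case of the definition,
\begin{equation}\label{constraint}
\int g\dot k_{\widetilde\vt}=\bc,\qquad \int gk_{\widetilde\vt}=0,\qquad \sum_jq_jg_j^2=\bc^T\widetilde{\bI}^{-1}\bc .
\end{equation}
The middle identity comes from the first coordinate of the first one. In both cases $0<\omega<\infty$.

A sequence of models (\ref{model}), with ingredients $\varepsilon_{i,n},\theta_{i,n},Q_{i,n}$, laws $P_{i,n}$ and differences $\delta_n$, is called \emph{local to} $(\varepsilon,\theta_1,\theta_2,Q)$, where $\varepsilon<1$, if
\[
|\theta_{i,n}-\theta_i|+\sup_A|\varepsilon_{i,n}Q_{i,n}(A)-\varepsilon Q(A)|=O(n^{-1/2}),\qquad i=1,2,
\]
and its discrepancy is at most a given $d_n=o(n^{-1/2})$. This includes fixed models with shared outliers and the usual contiguous alternatives. In all limit statements $J$ is chosen so that
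\begin{equation}\label{J}
J\to\infty,\qquad J=O(\log n),\qquad J^2\sqrt n\,d_n\to0 .
\end{equation}

\begin{theorem}\label{AN}
Along every sequence local to $(\varepsilon,\theta_1,\theta_2,Q)$ with $\theta_1\ne\theta_2$,
\[
\sqrt N(\widehat\delta-\delta_n)\toL\mathcal N(0,V),\qquad N\widehat\tau^2\toP V .
\]
The same holds when $\theta_1=\theta_2=(\eta,v)$ and $\varepsilon=0$, with $V=v+v^2/2$.
\end{theorem}

\begin{proof}
\emph{Step 1: the main parts.} Condition on the pilots. Put
\[
S=\bar g_1-\bar g_2-\int g\,d(P_{1,n}-P_{2,n}),
\]
and let $\tau^2$ be the conditional variance of $S$. The standard deviation of $s_i^2$ is $O(\omega^2m_i^{-1/2})$, so
\begin{equation}\label{tauhat}
\widehat\tau^2=\tau^2+\omega^2h^{5/2}+O_p(\omega^2h^3).
\end{equation}
Also, $S$ is a sum of independent centered terms bounded by $\omega h^2$. By the Berry--Esseen theorem, the conditional distribution function of $S/\tau$ is within $\omega h^2/\tau$ of the standard normal one. Since $Nh^2\to1$, we obtain
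\begin{equation}\label{clt}
\widehat\tau/\tau\toP1\quad\text{and}\quad S/\widehat\tau\toL\mathcal N(0,1)
\end{equation}
whenever $\omega=O_p(J^2)$ and $N\tau^2$ is bounded away from zero in probability.

\emph{Step 2: the pilots.} Let $\theta_1\ne\theta_2$. We have $\|\widetilde P_i-P_i\|=O_p(n^{-3/8})$ and $P_1-P_2=\Delta_\vt\ne0$. Hence $\|\widetilde D\|>n^{-1/4}$ with probability tending to one, and $\widetilde\mu=O_p(1)$. Lemma \ref{local} gives $|\widetilde\vt-\vt|=O_p(n^{-3/8})$.

Let $\psi:\R\to\R^5$ be continuous with compact support, and let $\psi_j$ be its value at a point of $A_j$. The step function with values $\psi_j$ tends to $\psi$ uniformly, in probability. Expanding $\sum_jq_j(\bk_j/q_j-\psi_j)(\bk_j/q_j-\psi_j)^T\succeq0$ yields
\[
\widetilde{\bI}\succeq\sum_j(\bk_j\psi_j^T+\psi_j\bk_j^T-q_j\psi_j\psi_j^T)\toP\bI-\int(\psi-\ell)(\psi-\ell)^T\,dM .
\]
Such functions $\psi$ are dense in $L^2(M)$. Therefore $\widetilde{\bI}$ is nonsingular with probability tending to one, and
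\begin{equation}\label{upper}
\sum_jq_jg_j^2\le V+o_p(1).
\end{equation}
As $q_j\ge J^{-2}$, it follows that $\omega=O_p(J)$. Taylor's formula and (\ref{constraint}) give, for $\vt'$ near $\vt$,
\begin{equation}\label{taylor}
\widetilde\delta+\int gk_{\vt'}=\bc^T\vt'+O(\omega|\vt'-\widetilde\vt|^2).
\end{equation}
Take $\vt'=(1-\varepsilon_{2,n},\theta_{1,n},\theta_{2,n})$ and use Lemma \ref{cancel}. We find
\[
\widehat\delta-\delta_n=S+O_p(Jn^{-3/4}+Jd_n)=S+o_p(n^{-1/2}).
\]

\emph{Step 3: the variance.} Since $n^{-3/8}=o(J^{-2})$, with probability tending to one we have $q_j\ge(1-w_n)P_1(A_j)+w_nP_2(A_j)$ for all $j$. Thus (\ref{upper}) gives $\Var_Mg\le V+o_p(1)$.

Under $M$, the function $\bc^T\bI^{-1}\ell$ has mean zero and variance $V$. Its covariance with $g$ is $\bc^T\bI^{-1}\int g\dot k_\vt=V+O_p(Jn^{-3/8})$. The Cauchy--Schwarz inequality gives $\Var_Mg\ge V-o_p(1)$. Moreover $\int gk_\vt=O_p(Jn^{-3/8})$, so
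\[
(1-w)\Var_{P_1}g+w\Var_{P_2}g=\Var_Mg-w(1-w)\Big(\int gk_\vt\Big)^2\toP V .
\]
Replacing $P_i$ by $P_{i,n}$ changes the variances by $O(\omega^2n^{-1/2})$. Since $N/m_1\to1-w$ and $N/m_2\to w$, we get $N\tau^2\toP V$. Now (\ref{clt}) proves the first assertion.

\emph{Step 4: equal parameters.} If $\theta_1=\theta_2=(\eta,v)$, then $\|\widetilde D\|=O_p(n^{-3/8})$. With probability tending to one the second case of Definition \ref{est} applies, and then $\omega\le2J^2$.

If also $\varepsilon=0$, then $\widetilde\mu\toP\mu=\eta-v/2$. The function $\theta'\mapsto\int gf_{\theta'}$ and its gradient converge, locally uniformly and in probability, to
\[
\eta'-\mu+(\eta'-v'/2-\mu)^2/2
\]
and its gradient. The latter equals $(1,0)$ at $(\eta,v)$. By Lemma \ref{cancel} and (\ref{J}), again $\widehat\delta-\delta_n=S+o_p(n^{-1/2})$. Finally $N\tau^2\toP v+v^2/2$, and (\ref{clt}) applies.
\end{proof}

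\section{The Wald-type test statistic and its power}\label{sec3}

We now use $\widehat\delta$ to test (\ref{hyp}). Let $\chi^2_{1,\alpha}$ denote the upper $\alpha$ point of $\chi^2_1$.

\begin{definition}
The Wald-type test statistic is $W=\widehat\delta^{\,2}/\widehat\tau^2$. The associated test rejects $H_0$ when $W>\chi^2_{1,\alpha}$.
\end{definition}

\begin{theorem}\label{null}
Let $\theta_1,\theta_2$ satisfy $H_0$. For every $\varepsilon\in[0,1)$ and every law $Q$ of shared outliers,
\[
W\toL\chi^2_1 .
\]
The conclusion also holds along every sequence local to $(\varepsilon,\theta_1,\theta_2,Q)$ with $\theta_{i,n}=\theta_i$.
\end{theorem}

\begin{proof}
For $\theta_1\ne\theta_2$ this follows from Theorem \ref{AN}. Let $\theta_1=\theta_2=\theta=(\eta,v)$ and $\mu=\eta-v/2$. As in Step 4, the second case of Definition \ref{est} applies with probability tending to one. Here $k_\vt=0$, so Lemma \ref{cancel} gives $|\widehat\delta-S|\le2J^2d_n=o(n^{-1/2})$. Since $\widetilde\mu=O_p(1)$,
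\[
\Var_{P_{i,n}}g\ge(1-\varepsilon_{i,n})\Var_{F_\theta}g=(1-\varepsilon)\{v(1+\mu-\widetilde\mu)^2+v^2/2\}+o_p(1).
\]
Thus $N\tau^2$ is bounded away from zero, and (\ref{clt}) completes the proof.
\end{proof}

The behavior under alternatives is as follows.

\begin{theorem}\label{power}
\begin{enumerate}
\item[i)] For a fixed model with shared outliers and $\delta\ne0$, we have $W/N\toP\delta^2/V$. The test is therefore consistent.
\item[ii)] In either setting of Theorem \ref{AN}, if $\sqrt N\delta_n\to\lambda$, then $W\toL\chi^2_1(\lambda^2/V)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Both parts follow from Theorem \ref{AN} and Slutsky's theorem. For the first, note that $\delta\ne0$ implies $\theta_1\ne\theta_2$.
\end{proof}

\begin{remark}\label{cost}
Formula (\ref{V}) shows what the protection costs when $\theta_1\ne\theta_2$. By Lemma \ref{local}, some bounded $g$ satisfies the constraint for $p=1$, and then $g/p$ satisfies it for general $p$. Hence $V\le C(\theta_1,\theta_2)/(1-\varepsilon)^2$ for all $Q$.

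At an uncontaminated null point, $g(z)=e^{z-\eta_1}-1$ satisfies the constraint. Thus
\[
V\le(1-w)(e^{v_1}-1)+w(e^{v_2}-1).
\]
The classical Wald test has $v_i+v_i^2/2$ in place of $e^{v_i}-1$. For the variances $0.4$ and $0.2$ used in the simulations of Basu et al.\ (2018), the asymptotic relative efficiency of $W$ therefore exceeds $0.975$. For equal variances it is $1$, by Theorem \ref{AN}.
\end{remark}

The next theorem shows that the noncentrality $\lambda^2/V$ cannot be improved. It applies, for example, to log-normal outliers.

\begin{theorem}\label{opt}
Let $\eta_1=\eta_2$, $v_1\ne v_2$ and $0<\varepsilon<1$. Suppose that the absolutely continuous part of $Q$ has an almost everywhere positive density. For all $\lambda,\gamma>0$ there are two sequences local to $(\varepsilon,\theta_1,\theta_2,Q)$, with shared outliers and $\sqrt N\delta_n=\pm\lambda$, that have the following property. For any tests with asymptotic level $\alpha$ at $(\varepsilon,\theta_1,\theta_2,Q)$, the upper limit of the average of the two powers is at most
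\[
\Pr\{\chi^2_1(\lambda^2/V)>\chi^2_{1,\alpha}\}+\gamma .
\]
\end{theorem}

\begin{proof}
Put $x=\lambda\bI^{-1}\bc/V$, so that $\bc^Tx=\lambda$. For bounded $s$ with $\int s\,dQ=0$, consider the path of models with parameter $\vt+tx$ and shared outlier law $(1+ts)Q$. The derivative of the $i$th law at $t=0$ is $\dot P_i+\varepsilon sQ$, where $\dot P_i$ does not depend on $s$ and $\dot P_1-\dot P_2=(x^T\ell)M$. Let $a_i$ be the density of this derivative with respect to $P_i$.

The measures $P_1$, $P_2$ and $Q$ are equivalent, and along the path the densities with respect to $Q$ are positive and smooth in $t$. The score at $z$ is bounded by a constant plus a multiple of $1+z^2$ times the conditional probability of the normal component. Thus the Fisher information is finite and continuous in $t$. These conditions imply local asymptotic normality (van der Vaart, 1998, Lemma 7.6 and Theorem 7.2): the joint log-likelihood ratio at $t=\pm N^{-1/2}$ is $\pm\sigma\xi_n-\sigma^2/2+o_p(1)$, where $\xi_n\toL\mathcal N(0,1)$ and
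\[
\sigma^2=\frac1{1-w}\int a_1^2\,dP_1+\frac1w\int a_2^2\,dP_2 .
\]
The likelihood ratio of the equal mixture of the two alternatives converges in law to $e^{-\sigma^2/2}\cosh(\sigma\xi)$, with $\xi$ standard normal. This limit has mean one, so the ratios are uniformly integrable. By the Neyman--Pearson lemma, the upper limit of the average power is at most $\Pr\{\chi_1^2(\sigma^2)>\chi^2_{1,\alpha}\}$.

It remains to bring $\sigma^2$ close to $\lambda^2/V$. Let $g^*=x^T\ell$, $a_1^*=(1-w)g^*$ and $a_2^*=-wg^*$. We have $\int g^*\,dM=0$ and $\int g^*\,d(P_1-P_2)=(1-\varepsilon)(\bI x)_1=0$. Hence $g^*$ has mean zero under both $P_i$.

Since $a_1^*P_1-a_2^*P_2=g^*M=\dot P_1-\dot P_2$, the signed measure $\nu=a_i^*P_i-\dot P_i$ is the same for $i=1,2$. It has total mass zero, and $d\nu/dP_i\in L^2(P_i)$. Write $\nu=\varepsilon s^*Q$, and let $s$ be $s^*\mathbf 1\{|s^*|\le b\}$ minus its $Q$-mean. As $b\to\infty$ this mean tends to zero, and $\varepsilon\,dQ/dP_i\le1$. Dominated convergence gives $a_i\to a_i^*$ in $L^2(P_i)$. Consequently $\sigma^2\to\int g^{*2}\,dM=x^T\bI x=\lambda^2/V$.
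\end{proof}

\section{Robustness of the Wald-type test}\label{sec4}

A bounded influence function does not give the conclusion of Theorem \ref{null}. By the formula in Section 2 of Basu et al.\ (2018), the influence of an outlier $e^z$ on their estimator of $\eta_i$, for $\beta>0$, is a constant plus $e^{-\beta z}f_{\theta_i}^\beta(z)$ times a nonzero polynomial. If $v_1\ne v_2$, fact (L) shows that these two functions differ at some $z$. Shared outliers at that point make the two estimated functionals unequal under $H_0$, for all small $\varepsilon>0$. The population version of $W^\beta$ then grows like $N$.

Theorem \ref{null} is itself pointwise. It does not cover discrepancies of order $n^{-1/2}$ or larger, and it is not claimed to be uniform near $\theta_1=\theta_2$, where $\vt$ is not identified. We now add a safeguard that removes both restrictions on the level. It maximizes over a confidence set for the nuisance parameters, as in Berger and Boos (1994) and Chaudhuri and Zivot (2011). It also uses a worst-case critical value for bounded variables, in the spirit of Romano and Wolf (2000).

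For $0<a<1$, let $z_n(a)$ be the smallest $z$ such that $\Pr(|S|>z\widehat\tau)\le a$ for every fixed bounded nonconstant $g$ and every pair of sampling laws. Here $S$ is as in Step 1 of the proof of Theorem \ref{AN}. This number depends only on $m_1$, $m_2$ and $a$. It is finite because $|S|\le2\omega$ and $\widehat\tau\ge\omega h^{5/4}$.

\begin{lemma}\label{crit}
If $a_n\to a\in(0,1)$, then $z_n(a_n)^2\to\chi^2_{1,a}$.
\end{lemma}

\begin{proof}
We may take $\omega=1$. Consider any sequence of functions and laws. Along a subsequence with $\tau<h^{3/2}$ we have $S/\widehat\tau=O_p(h^{1/4})$. Along one with $\tau\ge h^{3/2}$, the ratio $S/\tau$ is asymptotically standard normal, and (\ref{tauhat}) shows that $\widehat\tau\ge\tau$ with probability tending to one. Hence, for $z>0$, the upper limit of the largest possible value of $\Pr(|S|>z\widehat\tau)$ is at most $\Pr(\chi_1^2>z^2)$. Fair Bernoulli variables attain this value in the limit.
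\end{proof}

Let $D$ be the difference of the empirical distribution functions of the two complete log-samples, and put
\[
r(a)=\sum_{i=1}^2\sqrt{\frac{\log(4/a)}{2n_i}} .
\]
An empirical distribution function based on $n_i$ observations deviates from its mean by more than $t$ in supremum norm with probability at most $2e^{-2n_it^2}$ (Massart, 1990). With Lemma \ref{cancel}, this gives
\begin{equation}\label{dkw}
\Pr\{\|D-\Delta_\vt\|\le r(a)+d\}\ge1-a,\qquad \vt=(1-\varepsilon_2,\theta_1,\theta_2),
\end{equation}
in every model with discrepancy at most $d$.

\begin{definition}
Fix $d\ge0$ and $0<\alpha_0<\alpha<1$, and let
\[
\mathcal C=\{\vt'\in\Lambda_0:\|D-\Delta_{\vt'}\|\le r(\alpha_0)+d\}.
\]
The \emph{safeguarded test} rejects $H_0$ if
\begin{equation}\label{safe}
\Big|\bar g_1-\bar g_2-\int gk_{\vt'}\Big|>z_n(\alpha-\alpha_0)\,\widehat\tau+\omega d\qquad\text{for every }\vt'\in\mathcal C .
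\end{equation}
In particular, it rejects when $\mathcal C$ is empty.
\end{definition}

The power of this test rests on the next lemma. The inverse bound of Lemma \ref{local} degenerates as $\theta_1-\theta_2\to0$, but the distance to the null hypothesis remains linear in $\delta$. The proof normalizes and passes to a limit, as is usual for finite mixtures (Chen, 1995). It removes three of the four null parameters by a reflection property of the log-normal law, known in finance as put-call symmetry (Carr and Lee, 2009).

\begin{lemma}\label{stable}
For every compact $\mathcal K\subset\R\times(0,\infty)$ there is $\kappa>0$ such that
\[
\|\Delta_\vt-\Delta_{\vt'}\|\ge\kappa\,p\,|\eta_1-\eta_2|
\]
for all $\vt=(p,\theta_1,\theta_2)\in\Lambda$ with $\theta_1,\theta_2\in\mathcal K$ and all $\vt'\in\Lambda_0$.
\end{lemma}

\begin{proof}
\emph{Step 1: reflection.} Let $\phi_v$ be the $\mathcal N(0,v)$ density. Then
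\begin{equation}\label{tilt}
f_{\eta,v}(z)=e^{-(z-\eta)/2-v/8}\phi_v(z-\eta).
\end{equation}
For $k\in L^1(\R)$ and $t\in\R$, define $R_tk(u)=k(t+u)-e^{-u}k(t-u)$ for $u>0$. By (\ref{tilt}), $R_tf_{t,v}=0$ for every $v$.

On $L^1(0,\infty)$ use the norm $[b]=\sup_{x>0}|\int_0^xb|$. Clearly $[R_tk]\le\int|k|$. The functions $\mathbf 1_{(t,t+x)}(z)$ and $e^{z-t}\mathbf 1_{(t-x,t)}(z)$ each have total variation $2$. Integration by parts therefore gives $[R_tk]\le4\sup_z|\int_{-\infty}^zk|$.

Suppose the lemma is false. Then there is a sequence of pairs $\vt,\vt'$, whose index we suppress, with $\delta\ne0$ and $\|\Delta_\vt-\Delta_{\vt'}\|=o(p|\delta|)$. Writing $t=\eta_1'=\eta_2'$, we obtain
\begin{equation}\label{contra}
[R_t(f_{\theta_1}-f_{\theta_2})]=o(|\delta|).
\end{equation}
Let $\rho=|\theta_1-\theta_2|\ge|\delta|$. Pass to a subsequence along which $\theta_i\to\theta_i^*$, $\rho\to\rho^*$, $(\theta_1-\theta_2)/\rho\to(x,y)$ and $t\to t^*\in[-\infty,\infty]$. Then $(f_{\theta_1}-f_{\theta_2})/\rho$ converges in $L^1$ to
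\[
k^*=\begin{cases}(f_{\theta_1^*}-f_{\theta_2^*})/\rho^*,&\rho^*>0,\\
(x\partial_\eta+y\partial_v)f_{\theta_1^*},&\rho^*=0 .\end{cases}
\]
The function $\Delta^*(z)=\int_{-\infty}^zk^*$ is not identically zero and has Gaussian tails. Moreover $\Delta_{\vt'}/(p\rho)\to\Delta^*$ uniformly, and $[R_tk^*]\to0$ by (\ref{contra}).

\emph{Step 2: $t^*$ is finite.} If $t\to-\infty$, then $[R_tk^*]\to\|\Delta^*\|>0$, a contradiction. To exclude $t\to+\infty$, note that
\[
\partial_vF_{t,v}(z)=f_{t,v}(z)\,\frac{t-z+v/2}{2v}.
\]
For $z\le t-2$ this is positive, and the logarithmic derivative of $e^z\partial_vF_{t,v}(z)$ in $z$ is
\[
\frac12+\frac{t-z}{v}-\frac1{t-z+v/2}>0 .
\]
Integrating over $v$ between $v_1'$ and $v_2'$ shows that $e^z|\Delta_{\vt'}(z)|$ is nondecreasing on $(-\infty,t-2]$. If $t\to+\infty$, then $e^z|\Delta^*(z)|$ is nondecreasing on $\R$. It tends to zero at $+\infty$, so $\Delta^*=0$, again a contradiction.

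\emph{Step 3: the limit satisfies the null hypothesis.} We now have $R_{t^*}k^*=0$, which means that $e^{z/2}k^*(z)$ is symmetric about $t^*$.

If $\rho^*>0$, this function is $c_1\phi_{v_1^*}(z-\eta_1^*)-c_2\phi_{v_2^*}(z-\eta_2^*)$ with $c_1,c_2>0$. The two coefficients have opposite signs, so by (L) the reflection fixes each term. Thus $\eta_1^*=\eta_2^*=t^*$, and $v_1^*\ne v_2^*$.

If $\rho^*=0$, write $v=v_1^*$ and $u=z-\eta_1^*$. The function is then a positive multiple of
\[
\phi_v(u)\Big\{x\Big(\frac12+\frac uv\Big)+y\Big(\frac{u^2}{2v^2}-\frac1{2v}-\frac18\Big)\Big\}.
\]
By (L), symmetry forces $t^*=\eta_1^*$, and then $x=0$ and $y=\pm1$. In both cases $a_i=\eta_i-t\to0$.

\emph{Step 4: expansion.} By (\ref{tilt}), $R_tf_{t+a,v}=aB(a,v)$, where
\[
B(a,v)(u)=-e^{(a-u)/2-v/8}\int_{-1}^1\phi_v'(u+sa)\,ds .
\]
The map $B$ is continuously differentiable with values in $L^1(0,\infty)$, and $B(0,v)(u)=(2u/v)e^{-u/2-v/8}\phi_v(u)$. Since $a_1-a_2=\delta$,
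\begin{align*}
R_t(f_{\theta_1}-f_{\theta_2})&=\delta B(a_1,v_1)+a_2\{B(a_1,v_1)-B(a_2,v_2)\}\\
&=\delta\{B_0+o(1)\}+a_2\rho\{B_1+o(1)\}.
\end{align*}
Here $B_0=B(0,v_1^*)$. If $\rho^*>0$, then $B_1=\{B(0,v_1^*)-B(0,v_2^*)\}/\rho^*$. If $\rho^*=0$, then $B_1=\pm\partial_vB(0,v_1^*)$, which is $B_0$ times a nonconstant polynomial. In either case $B_0$ and $B_1$ are linearly independent. The norm of the last display is therefore eventually at least a positive multiple of $|\delta|+|a_2|\rho$. This contradicts (\ref{contra}).
\end{proof}

\begin{theorem}\label{finite}
The safeguarded test has the following properties.
\begin{enumerate}
\item[i)] For all $n_1,n_2\ge4$, its rejection probability is at most $\alpha$ in every model (\ref{model}) that satisfies $H_0$ and has discrepancy at most $d$.
\item[ii)] For each compact $\mathcal K\subset\R\times(0,\infty)$ there is a constant $C$, depending only on $\mathcal K$, such that for all $n_1,n_2\ge4$ and $\gamma\in(0,1)$ its power is at least $1-\gamma$ in every model with discrepancy at most $d$, with $\theta_1,\theta_2\in\mathcal K$, and with
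\[
(1-\varepsilon_2)|\delta|\ge C\Bigg(\sqrt{\frac{\log\{4/(\alpha_0\gamma)\}}{n}}+d\Bigg).
\]
\item[iii)] Let $d=d_n$ satisfy (\ref{J}), and let $\alpha_0\to0$ with $\alpha_0\ge1/n$. Along every sequence local to a null model with $v_1\ne v_2$, the test agrees with the test $W>\chi^2_{1,\alpha}$ with probability tending to one. It then has the local power given in Theorem \ref{power}.
\end{enumerate}
\end{theorem}

\begin{proof}
i) By (\ref{dkw}), the true $\vt$ belongs to $\mathcal C$ with probability at least $1-\alpha_0$. By Lemma \ref{cancel}, the inequality in (\ref{safe}) at $\vt'=\vt$ implies $|S|>z_n(\alpha-\alpha_0)\widehat\tau$. Given the pilots, this event has probability at most $\alpha-\alpha_0$.

ii) With probability at least $1-\gamma$ we have $\|D-\Delta_\vt\|\le r(\gamma)+d$. If $\mathcal C$ is nonempty on this event, Lemma \ref{stable} gives
\[
\kappa(1-\varepsilon_2)|\delta|\le r(\alpha_0)+r(\gamma)+2d .
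\]
Since $r(a)\le\sqrt{2\log(4/a)/n}$, this is impossible for $C=3/\kappa$.

iii) Let $\vt\in\Lambda_0$ belong to the limiting model. Then $\|D-\Delta_\vt\|=O_p(n^{-1/2})$, while $\sqrt n\,r(\alpha_0)\to\infty$. Hence $\mathcal C$ contains $\vt$ with probability tending to one. By Lemma \ref{local}, every point of $\mathcal C$ lies within $O_p(\sqrt{\log n/n})$ of $\vt$. Thus (\ref{taylor}) gives
\[
\sup_{\vt'\in\mathcal C}\Big|\bar g_1-\bar g_2-\int gk_{\vt'}-\widehat\delta\Big|=O_p(Jn^{-3/4})=o_p(\widehat\tau).
\]
Also $\omega d=o_p(\widehat\tau)$. The claim follows from Lemma \ref{crit}, because by Theorem \ref{AN} the statistic $W$ is tight and its subsequential limit laws are continuous.
\end{proof}

For fixed $\alpha_0$ and $\gamma$, part ii) gives the separation rate $(n^{-1/2}+d)/(1-\varepsilon)$. It holds uniformly near $\theta_1=\theta_2$ and permits $\varepsilon\to1$. The last theorem shows that this rate is minimax. The second half of its proof is the usual overlap construction for contamination neighborhoods (see Chen et al., 2018).

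\begin{theorem}\label{lower}
Let $\mathcal K$ have nonempty interior and let $\gamma>0$. There is $\kappa'>0$ such that the following holds for all $n_1,n_2$ and all $0\le d\le\varepsilon<1$. Any test with level $\alpha$ over the null models with shared outliers has power at most $\alpha+\gamma$ in some model with $\varepsilon_1=\varepsilon_2=\varepsilon$, $\theta_1,\theta_2\in\mathcal K$, discrepancy at most $d$, and
\[
|\delta|\ge\kappa'\min\Big\{1,\frac{n^{-1/2}+d}{1-\varepsilon}\Big\}.
\]
\end{theorem}

\begin{proof}
We may assume that $n_1=n$. Fix an interior point $(\eta,v)$ of $\mathcal K$, and put $p=1-\varepsilon$, $F=F_{\eta,v}$ and $F'=F_{\eta+\delta,v}$. Below, $c>0$ is a small constant depending only on $\mathcal K$ and $\gamma$.

First take $\delta=c\min\{1,1/(p\sqrt n)\}$ and shared outliers with law $F$. The null model has $P_1=P_2=F$. The alternative has $P_1=F+p(F'-F)$ and $P_2=F$. The chi-squared divergence between the joint laws is $\{1+p^2(e^{\delta^2/v}-1)\}^n-1$. It is at most $\gamma^2$ for small $c$, so the power is at most $\alpha+\gamma$.

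Next, if $d>0$, take $\delta=c\min\{1,d/p\}$. The total variation distance $t$ between $F$ and $F'$ is at most $\delta/\sqrt{2\pi v}$, so $pt\le d\le\varepsilon$ for small $c$. Define laws $Q$ and $Q'$ by
\[
\varepsilon Q=p(F'-F)^++(\varepsilon-pt)F,\qquad \varepsilon Q'=p(F-F')^++(\varepsilon-pt)F,
\]
where the positive parts are those of signed measures. Then $pF+\varepsilon Q=pF'+\varepsilon Q'$. Thus the null model with components $(F,Q)$ in both samples has the same law as the alternative with components $(F',Q')$ and $(F,Q)$. The latter has discrepancy $pt\le d$, and the power there is at most $\alpha$.

The larger of the two values of $\delta$ proves the theorem with $\kappa'=c/2$.
\end{proof}

\section{Conclusion}\label{sec5}

A chi-squared null limit for comparing two log-normal means can be retained under any fixed proportion of arbitrary outliers, provided that the samples share them. With unequal variances, root-$n$ power is retained as well, and it is optimal under the conditions of Theorem \ref{opt}. The safeguarded test controls the level in finite samples, and the best possible separation is of order $(n^{-1/2}+d)/(1-\varepsilon)$.

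The gain requires a small discrepancy. If only one sample is contaminated, as in the simulations of Basu et al.\ (2018), the discrepancy equals the proportion of outliers. The safeguarded test with that value of $d$ remains valid, but its guarantee is then the classical rate. Near $\theta_1=\theta_2$ we have determined the optimal rate but not the optimal constant. The procedure uses a sample split, and its small-sample power has not been studied numerically.

\end{document}
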